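\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbf E}
\newcommand{\prob}{\mathbf P}
\newcommand{\Q}{\mathbf Q}
\newcommand{\one}{\mathbf 1}
\newcommand{\ep}{\varepsilon}
\newcommand{\cC}{\mathcal C}
\newcommand{\cK}{\mathcal K}
\newcommand{\cR}{\mathcal R}

\begin{document}
\title{Strategic Experimentation with Private Payoffs\\ and an Unknown Mean}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A fixed number of players face a one-armed bandit. They see each other's choices but not each other's payoffs, and their safe payoffs may differ. Risky payoffs are Gaussian, with a mean whose prior density is bounded and bounded away from zero on a compact interval. We describe all Nash equilibria, pure or mixed, to first order as the discount factor $\delta$ tends to one. Players with the same safe payoff jointly test an inferior arm no longer than one of them would alone, but the data of those who adopt the arm are lost to the others. With at most two distinct safe payoffs, and in particular with two players, we obtain the exact first-order amount of experimentation of each group. A player whose safe payoff is shared by no one has asymptotically the same regret as in isolation, of order $\log^2\frac1{1-\delta}$. If instead payoffs are public and someone has a lower safe payoff, his regret is $O(\log\frac1{1-\delta})$ in every subgame perfect equilibrium.
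\end{abstract}

\section{Introduction}

A firm that considers a new technology can often see who else is using it, but seldom what they earn from it. Moreover, the question it faces is rarely whether the technology works at all. The question is whether it beats the firm's current technology, and the answer may differ from one firm to the next.

Following \cite{BH} and \cite{KRC}, such situations are modeled as bandit games. Most of the literature takes payoffs to be public. With public choices and private payoffs, each player must infer the others' data from behavior that may be designed to mislead him, and little is known; see \cite{HS}.

Renault, Solan and Vieille \cite{RSV} analyze this problem for two identical players, two states and conclusive news. They show that privacy never lowers the amount of experimentation. For priors above the one-player cut-off, in pure equilibria with reasonable beliefs, this amount lies between the social optimum (less two) and twice the social optimum. Their analysis uses the fact that a player has only two types, successful or not.

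We ask the same two questions, how much players experiment and whether privacy helps, in the classical bandit model with Gaussian payoffs and an unknown mean $\mu$. We allow any fixed number of players, different safe payoffs and mixed strategies, and we impose no equilibrium refinement. In exchange, our results are asymptotic, as $\delta\to1$.

Let $\Lambda=\log\frac1{1-\delta}$. An isolated player with safe payoff $s>\mu$ tries the risky arm about $2\Lambda/(s-\mu)^2$ times. Call the players who share a safe payoff a \emph{class}. We obtain three results.

First, in every equilibrium, a whole class experiments no more than one isolated member would, to first order. Although its members see only binary choices, they do not duplicate each other's work. On the other hand, the players whose safe payoff is below $\mu$ use the risky arm forever, and their unlimited data do not relieve the remaining players of any first-order part of the work.

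Second, with at most two classes, the first-order amount of experimentation of each class is the same in all equilibria. Among the classes for which the risky arm is inferior, the one with the lowest safe payoff does all the testing.

Third, with several classes, privacy is costly in every equilibrium. Every class has a regret of order $\Lambda^2$. With public payoffs, every class but the lowest has a regret of order at most $\Lambda$ in every subgame perfect equilibrium. Thus any fixed difference in safe payoffs, however small, gives transparency a first-order advantage.

Section \ref{sec model} presents the model and Section \ref{sec bench} two benchmarks. The main results and the ideas behind them are in Section \ref{sec main}. Section \ref{sec lit} discusses related work. Proofs are in the Appendix.

\section{Model}\label{sec model}

There are $n\ge1$ players and two arms. The safe arm $S$ pays $s_i$ to player $i$. The risky arm $R$ pays $\mu$ plus standard normal noise, independent across players and periods. The mean $\mu$ is drawn once, from a density $f$ on a compact interval $\Theta$ of length $M$. We assume that $f$ is bounded and bounded away from zero, and that each $s_i$ is interior to $\Theta$.

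In each period $t\ge1$, every player chooses an arm. The players either move in a fixed order, as in \cite{RSV}, or simultaneously; the proofs cover both cases. Choices are public and reversible. Payoffs are private, and there is no other communication. A player \emph{experiments} when he chooses $R$.

The common discount factor is $\delta$. We set $H:=1/(1-\delta)$, so that $\Lambda=\log H$. Maximizing one's payoff amounts to minimizing one's \emph{regret}
\[
\cR_i:=\E\sum_{t\ge1}\delta^{t-1}\Big((s_i-\mu)^+\one_{\{i\text{ plays }R\text{ at }t\}}+(\mu-s_i)^+\one_{\{i\text{ plays }S\text{ at }t\}}\Big).
\]
An \emph{equilibrium} is a Nash equilibrium in behavior strategies.\footnote{Equilibria exist. Describe a strategy by the probability, as a function of the player's outcomes, that his choices conform to each public history. These families of functions form a convex set, which is compact and metrizable in the product weak$^*$ topology. Regrets are multilinear and continuous, so the Fan--Glicksberg theorem applies.}

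A \emph{class} is the set of all players with a given safe payoff. We denote by $N_i\le+\infty$ the total number of experiments of player $i$, and set $N_\cC:=\sum_{i\in\cC}N_i$. For $\mu<\max_i s_i$, let $s(\mu)$ be the lowest safe payoff above $\mu$. The class with safe payoff $s(\mu)$ is the \emph{marginal class}.

Throughout, $n$, $f$ and the $s_i$ are fixed, and $\delta$ is close to one. Positive constants $c,C$ may change from line to line, but never depend on $\delta$ or on the equilibrium. A statement holds \emph{with high probability} if the probability that it fails tends to zero as $\delta\to1$, uniformly over equilibria. This probability includes the draw of $\mu$.

\section{Two benchmarks}\label{sec bench}

\subsection{The one-player case}

An isolated player with safe payoff $s$ abandons the risky arm when the odds that $\mu>s$ are roughly $1/H$. When $\mu<s$, each experiment lowers the log-odds by about $(s-\mu)^2/2$. He therefore experiments about $2\Lambda/(s-\mu)^2$ times, the number identified by Lai and Robbins \cite{LR}.

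His minimal regret, which we denote by $\cR_i^*$, is of order $\Lambda^2$, and is mostly due to values of $\mu$ close to $s$; see \cite{Lai} for a finite horizon. In our setting, both facts follow from the case $n=1$ of the theorems below.

\subsection{The case of public payoffs}

Assume here that all payoffs are observed. When $\mu$ is close to $s_i$, a player with a lower safe payoff soon uses the risky arm in every period. He provides player $i$ with free data precisely when they are most valuable.

\begin{proposition}[Public payoffs]\label{prop public}
Assume that payoffs are public and that $s_i>\min_j s_j$. In every subgame perfect equilibrium,\footnote{Discounted stochastic games with a Borel state space, finitely many actions and bounded payoffs have subgame perfect equilibria; see \cite{Solan}. Here the state records the common belief.} $\cR_i\le C\Lambda$.
\end{proposition}

\section{Main results}\label{sec main}

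\subsection{Statements}

From now on, payoffs are private. With high probability, every player with $s_i<\mu$ experiments infinitely often (Lemma \ref{lem test}). We call these players \emph{adopters}. The question is how much the other players experiment.

\begin{theorem}\label{th bounds}
Let $\ep>0$. In equilibrium, the following hold with high probability.
\begin{enumerate}
\item[(i)] Every class $\cC$ with safe payoff $s>\mu$ satisfies
$\displaystyle N_\cC\le\Big(\frac2{(s-\mu)^2}+\ep\Big)\Lambda$.
\item[(ii)] If $\mu<\max_i s_i$, then
$\displaystyle\sum_{i:\,s_i>\mu}N_i\ge\Big(\frac2{(s(\mu)-\mu)^2}-\ep\Big)\Lambda$.
\end{enumerate}
\end{theorem}

The bound in (i) does not depend on the size of the class, and the bound in (ii) does not depend on the number of adopters. The two bounds match when only one class lies above $\mu$. In general, the resulting upper and lower bounds on the marginal class have a ratio that tends to one as $\mu$ approaches its safe payoff.

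With at most two classes, we obtain the exact answer over the whole range of $\mu$.

\begin{theorem}\label{th exact}
Assume that there are at most two classes, and let $\ep>0$. In equilibrium, with high probability, every class $\cC$ with safe payoff $s>\mu$ satisfies
\[
\Big|\frac{N_\cC}{\Lambda}-\frac2{(s-\mu)^2}\Big|\le\ep\quad\text{if $\cC$ is marginal,}\qquad\qquad \frac{N_\cC}\Lambda\le\ep\quad\text{otherwise.}
\]
\end{theorem}

Consider two players with $s_1<s_2$. If $\mu<s_1$, player 1 experiments as much as if he were alone, and player 2 free-rides. If $s_1<\mu<s_2$, player 2 experiments as much as if he were alone, although player 1 learns $\mu$ perfectly. No threat, credible or not, changes this division of labor at first order.

We turn to welfare.

\begin{theorem}\label{th regret}
In every equilibrium, for $\delta$ close to one:
\begin{enumerate}
\item[(i)] every class $\cC$ satisfies $c\Lambda^2\le\sum_{i\in\cC}\cR_i\le C\Lambda^2$;
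\item[(ii)] if player $i$ is alone in his class, then $\cR_i^*-C\Lambda\le\cR_i\le\cR_i^*$, so that $\cR_i/\cR_i^*\to1$.
\end{enumerate}
\end{theorem}

Suppose that all safe payoffs are distinct, and compare any equilibrium under private payoffs with any subgame perfect equilibrium under public payoffs. By Proposition \ref{prop public}, transparency divides the regret of $n-1$ of the players by a factor of order at least $\Lambda$. The remaining player can always secure $\cR_i^*$, so his regret rises by at most a vanishing fraction.

Two questions are left open. With three or more classes, we do not determine the exact share of each class. Within a class of several players, we determine the order of the regret but not its constant, since the number of experiments says nothing about delays.

\subsection{Proof sketches}

\paragraph{Upper bounds.} Suppose that a class has collected more evidence than it needs. One of its members, $i$, could stop and watch. If the arm were good, some other member would hold favorable data and would keep experimenting.

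There are two obstacles. The others may wait, expecting $i$ to resume. They may also read his stopping as very bad news and stop as well, whatever their own data.

Both are overcome by looking at types of $i$ that are more pessimistic than the actual one. Since payoffs are Gaussian, each experiment creates types that prefer to stop. A reputation argument then bounds the time the others are willing to wait. Moreover, the types that stop are concentrated near the most optimistic of them, so the others' inference is about right for that type. Because the others hold surplus evidence, he learns more by watching than he needs. A type that is more optimistic, by a step of order $\Lambda$, therefore also prefers to watch.

It follows that the lowest type still experimenting rises by a step of order $\Lambda$ with each experiment. After a bounded number of experiments, it would exceed the actual type.

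The same argument applies to the upper class in Theorem \ref{th exact}. There the surplus has another source: evidence that makes $\mu>s_1$ unlikely makes $\mu>s_2$ much less likely still.

\paragraph{Lower bounds and regret.} An adopter could convey his data by pausing. But once he is confident that $\mu$ exceeds his safe payoff, a single pause costs him more than all the information the others could offer in return. From then on his choices carry no information, and the others are left with a testing problem of their own.

\section{Related literature}\label{sec lit}

The closest paper is \cite{RSV}. The idea that a player may stop in order to obtain another player's information comes from its thought experiments. That paper also constructs Nash equilibria in which each player experiments as much as if alone, so the analog of Theorem \ref{th bounds}(i) fails for exponential bandits. These equilibria rely on early stopping being off path. Heidhues, Rady and Strack \cite{HRS} show that privacy combined with cheap talk can restore efficiency at optimistic priors. In both papers, privacy helps close the gap between individually and socially optimal experimentation. That gap is of lower order than the effects studied here.

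Private payoffs with irreversible exit are studied in \cite{RSV07}, \cite{MV} and \cite{RSaV}. The last of these finds, for two symmetric players with exponential bandits, that equilibrium payoffs are higher when outcomes are public. With reversible choices, \cite{Aoyagi} and \cite{BP} give conditions under which players settle on the same arm. Br\^anzei and Peres \cite{BP} also show that two identical players with a general prior can strictly gain from observing each other. These papers do not determine the amount of experimentation. For public payoffs and frequent actions, see \cite{HKR}.

When signals arrive for free, \cite{HMST} and \cite{HST} show that observing actions aggregates only a bounded number of players' signals. The importance of unbounded signals and of heterogeneous preferences in observational learning goes back to \cite{SS}.

Our proofs borrow two known devices: the change of measure of \cite{LR}, and the argument of Fudenberg and Levine \cite{FL} that a player who imitates a type of positive probability can surprise the others only a limited number of times.

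\appendix

\section{Preliminaries}

Fix an equilibrium. Adding a constant to all payoffs changes nothing, so we often normalize one safe payoff to $0$. Then $|\mu|\le M$. We write $\prob_\mu$ for the law of the play given $\mu$.

Let each player's outcomes and private randomization be drawn in advance. At a public history $h$, let $N_j(h)$ be the number of experiments of $j$, and $X_j$ the sum of their outcomes. Let $E_j(h)$ be the event that $j$'s choices conform to $h$ when those of the others do. It depends only on his randomization and on his first $N_j(h)$ outcomes. Hence
\begin{equation}\label{eq tilt}
\prob_\mu(E_j(h),\,X_j\in dz)=e^{\mu z-N_j(h)\mu^2/2}\,\prob_0(E_j(h),\,X_j\in dz).
\end{equation}
The history $h$ occurs if and only if all the events $E_j(h)$ do. Given $\mu$ and $h$, the players' data are therefore independent, and each $X_j$ is stochastically increasing in $\mu$. When $X_i=z$, the belief of player $i$ is
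\begin{equation}\label{eq post}
\pi_{h,z}(d\mu)\ \propto\ f(\mu)\,e^{\mu z-N_i(h)\mu^2/2}\prod_{j\ne i}\prob_\mu(E_j(h))\,d\mu .
\end{equation}
This formula defines the belief of \emph{type} $z$ for every real $z$, at every $h$ compatible with the strategies of the other players.

We use the equilibrium property in its standard form: almost surely along the play, each player's continuation strategy is optimal given his information. We also use the maximal inequality: a nonnegative supermartingale with initial mean $x$ ever exceeds $x'$ with probability at most $x/x'$.

For $A\ge1$, the \emph{$A$-test} of player $j$ is the following continuation strategy. He experiments until the first $k$ such that his $k$ new outcomes sum to at most $ks_j-A\sqrt k$, and then plays $S$ forever. Let $r_j(\mu)$ be its regret given $\mu$, and set
\[
w_j(\mu):=1+\min\{H,\,1/|\mu-s_j|\}.
\]
Note that $\E[w_j(\mu)]\le C\Lambda$.

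\begin{lemma}\label{lem test}
One has $r_j(\mu)\le CA^2w_j(\mu)$ for $\mu<s_j$, and $r_j(\mu)\le MH^2e^{-A^2/2}$ for $\mu\ge s_j$. Moreover,
\[
\cR_j\le\cR_j^*\le C\Lambda^2\qquad\text{and}\qquad\E\big[(\mu-s_j)^+;\,N_j<\infty\big]\le C\Lambda^2/H.
\]
\end{lemma}

\begin{proof}
Let $x=s_j-\mu>0$. For $k\ge4A^2/x^2$, the test lasts more than $k$ periods with probability at most $e^{-kx^2/8}$. Its expected length is thus at most $CA^2/x^2$, and its discounted length is at most $H$. This gives the first bound. If $\mu\ge s_j$, the test stops at any given $k$ with probability at most $e^{-A^2/2}$, at a cost of at most $\delta^kMH$. This gives the second.

With $A^2=8\Lambda$, we get $\E[r_j(\mu)]\le C\Lambda^2$. A player can ignore the others, so $\cR_j\le\cR_j^*\le C\Lambda^2$. He can also switch to the test in any given period $t$, so
\[
H\,\E\big[(\mu-s_j)^+;\ j\text{ never experiments from }t\text{ on}\big]\le C\Lambda^2 .
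\]
Let $t\to\infty$.
\end{proof}

\begin{lemma}\label{lem settle}
Let $\eta>0$, and let $K\ge1$ be an integer. Conditional on any on-path public history, each of the following events has probability at most $(1+MH/\eta)e^{-K\eta^2/8}$:
\begin{itemize}
\item $\mu\le s_j-\eta$, and $j$ makes more than $K$ further experiments;
\item $\mu\ge s_j+\eta$, and $j$ plays $S$ at some time after making $K$ further experiments.
\end{itemize}
\end{lemma}

\begin{proof}
All probabilities are conditional on the history. Let $B$ be the event that $j$ makes a $(K+1)$-th further experiment and that the first $K$ have an average outcome of at most $s_j-\eta/2$. At that move, he weakly prefers experimenting to playing $S$ forever. Hence
\[
\eta\,\prob(B,\ \mu\le s_j-\eta)\le\E[(s_j-\mu)^+;B]\le H\,\E[(\mu-s_j)^+;B]\le MHe^{-K\eta^2/8}.
\]
When $\mu\le s_j-\eta$, the average exceeds $s_j-\eta/2$ with probability at most $e^{-K\eta^2/8}$. This proves the first bound. The second is symmetric: compare the first such choice of $S$ with playing $R$ forever.
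\end{proof}

\section{The upper bounds}

\begin{proposition}\label{prop upper}
Let $\beta,\ep>0$, and let $\cC$ be a class.
\begin{description}
\item[Case I.] If $\cC$ has safe payoff $0$, then with high probability, $\mu\le-\beta$ implies $N_\cC\le(2/\beta^2+\ep)\Lambda$.
\item[Case II.] If $\cC$ has safe payoff $\bar s>0$ and there is exactly one other class, with safe payoff $0$, then with high probability, $\mu\le-\beta$ implies $N_\cC\le\ep\Lambda$.
\end{description}
\end{proposition}

Theorem \ref{th bounds}(i) follows from Case I. Indeed, the event $-\beta_0<\mu<0$ has small probability when $\beta_0$ is small, and it suffices to apply Case I to a fine finite grid of values $\beta\ge\beta_0$.

We prove the two cases together.

\subsection{Set-up}

Fix $i\in\cC$ and $0<\eta\le\min\{\beta/4,1/\beta\}$. Set
\[
a:=-\beta+2\eta,\qquad b:=-\beta+3\eta,\qquad u:=\eta^2\Lambda/n .
\]
In Case I, let $\cK:=\cC$ and $L:=2(1+2\eta)/b^2$. In Case II, let $\cK$ be the set of all players and $L:=0$. In both cases, $0\le s_j\le s_i$ for all $j\in\cK$. Let $\cK':=\cK\setminus\{i\}$ and $w:=\max_{j\in\cK}w_j$. Note that $w(\mu)\le C$ for $\mu\le a$.

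A \emph{node} is a public history at which $i$ moves. A \emph{round} runs from one node to the next, so each player moves once per round. A node $h$ is \emph{ripe} if $i$'s previous choice was $R$, $N_i(h)\ge\eta\Lambda$ and $N_\cC(h)\ge L\Lambda$. Let $h^1,h^2,\dots$ be the successive ripe nodes of the play. Each experiment of $i$ from $h^1$ on leads to the next ripe node, and $N_i(h^\ell)\le(L+\eta)\Lambda+\ell$.

We will find a constant $\bar\ell$ such that
\begin{equation}\label{eq goal}
\prob\big(\mu\le-\beta\text{ and }h^{\bar\ell+1}\text{ exists}\big)\to0,\quad\text{uniformly over equilibria.}
\end{equation}
Applied to every $i\in\cC$, this gives $N_\cC\le L\Lambda+n(\eta\Lambda+\bar\ell)$ with high probability on $\{\mu\le-\beta\}$. The proposition follows by taking $\eta$ small.

\subsection{A supermartingale}

At a history $h$, let $Z_j:=X_j-bN_j(h)-u$, and define
\[
Y:=\one_{\{\mu\le a\}}\min\Big\{1,\sum_{j\in\cK'}e^{\eta Z_j}\Big\}+\one_{\{\mu>a\}}\,w(\mu)+\one_{\{\mu>0\}}\,H\exp\Big(b\sum_{j\in\cK'}Z_j\Big),
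\]
where the last term is omitted in Case II. An experiment of $j$ multiplies $e^{\eta Z_j}$ by a factor of mean $e^{\eta(\mu-b)+\eta^2/2}$, which is at most $1$ if $\mu\le a$. It multiplies $e^{bZ_j}$ by a factor of mean $e^{b\mu-b^2/2}$, which is at most $1$ if $\mu>0$. Thus $Y$ is a supermartingale given $\mu$, whatever the strategies.

Let $\Q_{h,z}$ be the law of the play from node $h$ when $\mu\sim\pi_{h,z}$, the others' data have their conditional law given $\mu$ and $h$, the others follow their equilibrium strategies, and $i$ always plays $S$. Let $g(h,z)$ be the expectation under $\Q_{h,z}$ of the value of $Y$ at $h$, and let $p(h,z):=\pi_{h,z}(\mu>0)$. Along successive nodes, $g(\cdot,z)$ and $p(\cdot,z)$ are supermartingales under $\Q_{h,z}$, and $g(\cdot,X_i)$ is a supermartingale under $\prob$.

Let $G$ be the event that $h^1$ exists, that $Z_i\le0$ at $h^1$, and that $i$'s first $\lceil\eta\Lambda\rceil$ outcomes average at most $-\beta+\eta$. Player $i$ knows at $h^1$ whether $G$ holds. With $Y$ evaluated at $h^1$,
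\[
\E[Y;G]\le ne^{-\eta u}+C\Lambda e^{-\eta^3\Lambda/2}+H^{-\eta}.
\]
The three terms correspond to those of $Y$. For the last one, let $X=\sum_{j\in\cC}X_j$ and $N=N_\cC(h^1)\ge L\Lambda$. On $G$ we have $e^{bZ_i}\ge1$, so
\[
H\exp\Big(b\sum_{j\in\cK'}Z_j\Big)\le e^{bX-b^2N/2}\cdot He^{-b^2N/2+\beta nu}\le e^{bX-b^2N/2}\,H^{-\eta},
\]
and $e^{bX-b^2N/2}$ is a supermartingale along the play when $\mu>0$.

Fix $\kappa\in(0,1)$ such that $\E[Y;G]\le H^{-2\kappa}$ for $\delta$ close to one. In Case II, require also $\kappa\le3\eta\bar s^2/8$. By the maximal inequality,
\begin{equation}\label{eq small}
\prob\big(G,\text{ and }g(h,X_i)>H^{-\kappa}\text{ at some node $h$ from $h^1$ on}\big)\le H^{-\kappa}.
\end{equation}
Set $D:=\kappa\Lambda/(8M)$. By \eqref{eq post},
\begin{equation}\label{eq shift}
\Q_{h,z'}\le H^{\kappa/8}\,\Q_{h,z}\quad\text{whenever }|z-z'|\le D .
\end{equation}

Let $V(h,z)$ be the infimum of the continuation regrets available to type $z$ at $h$. We say that $z$ is \emph{tempted} at $h$ if $V(h,z)\ge\int(s_i-\mu)^+d\pi_{h,z}$. Almost surely, $i$ experiments only when his type is tempted. A node is \emph{$z$-active} if some type $z'\le z$ is tempted there.

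\begin{lemma}\label{lem mono}
Assume that $g(h,z)\le1/4$ and $z'\le z$. Then
\[
g(h,z')\le2g(h,z)\qquad\text{and}\qquad p(h,z')\le2e^{-\beta(z-z')/2}p(h,z).
\]
If $z'$ is tempted at $h$, then $V(h,z')\ge\beta/4$, $p(h,z')\ge\beta/(4MH)$, and $z'>z-4\Lambda/\beta$.
\end{lemma}

\begin{proof}
Since $Y\ge1$ on $\{\mu>a\}$, we have $\pi_{h,z}(\mu\le a)\ge1/2$. By \eqref{eq post}, the density of $\pi_{h,z'}$ with respect to $\pi_{h,z}$ is thus at most $2e^{-(z-z')(\mu-a)}$. As $a\le-\beta/2$, the bound on $p$ follows.

Let $\varphi(\mu)$ be the expectation of $Y$ given $\mu$ and $h$. On $\{\mu\le a\}$ it is nondecreasing and at most $1$. Elsewhere it is at least $1$. Hence $\min\{\varphi,1\}$ is nondecreasing, and its integral does not rise when $z$ is lowered. The remainder $(\varphi-1)^+$ vanishes outside $\{\mu>a\}$, where the density is at most $2$. This proves the bound on $g$.

In particular, $\pi_{h,z'}(\mu\le a)\ge1/2$. If $z'$ is tempted, then $V(h,z')\ge\beta/4$. Playing $S$ forever shows that $V(h,z')\le MHp(h,z')$. Finally, $z'\le z-4\Lambda/\beta$ would give $p(h,z')\le2H^{-2}$, a contradiction.
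\end{proof}

\subsection{The value of watching}

The \emph{floor} of an on-path ripe node $h^\circ$ is the essential infimum, given $h^\circ$, of the sum of $i$'s outcomes other than the last. In this subsection we fix such a node, with floor at least $\zeta$, and assume that
\begin{equation}\label{eq moment}
\E_0\big[e^{M|X_i|}\,\big|\,h^\circ\big]\le e^{\Lambda^2}.
\end{equation}
We consider the nodes $h$ that can be reached from $h^\circ$ when $i$ plays only $S$, including $h^\circ$ itself. A pair $(h,z)$ is \emph{critical} if $z$ is tempted at $h$, no earlier node from $h^\circ$ on is $z$-active, and
\begin{equation}\label{eq range}
z\le\zeta+D/2,\qquad z-D\le bN_i(h^\circ)+u .
\end{equation}

\begin{lemma}\label{lem watch}
Let $(h,z)$ be critical, with $|z|\le\Lambda^2$ and $g(h,z)\le H^{-\kappa/2}$. Under $\Q_{h,z}$, a $(z-D)$-active node is reached with probability at least $\Lambda^{-7}$.
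\end{lemma}

\begin{proof}
Set $y:=z-D$ and $\Q:=\Q_{h,y}$. By Lemma \ref{lem mono}, $g(h,y)\le2H^{-\kappa/2}$. Let $h_0=h,h_1,\dots$ be the successive nodes, with round $k$ starting at $h_k$. Let $\tau$ be the first $k\ge0$ such that $h_k$ is $y$-active.

\medskip\noindent\textbf{Step 1: What the others infer.} Let $\lambda$ be the law of $X_i$ under $\prob_0(\cdot\mid h^\circ)$. Let $\lambda_k\le\lambda$ be its restriction to the event that $i$'s strategy selects $S$ at all nodes from $h^\circ$ up to, but excluding, $h_k$. For $k\le\tau$, no type below $y$ is tempted at these nodes, so $\lambda_k=\lambda$ on $T:=(-\infty,y]$. In particular, $h_k$ is on path. Define
\[
\rho_k(\mu):=\int e^{\mu(x-y)}\,\lambda_k(dx),
\]
which is nonincreasing in $k$. By \eqref{eq tilt} and \eqref{eq post}, on the event that the public history is $h_k$, the law of $\mu$ and of the others' data under $\prob(\cdot\mid h)$ has density
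\begin{equation}\label{eq density}
\rho_k(\mu)\big/\E_\Q[\rho_0(\mu)]
\end{equation}
with respect to $\Q$. We claim that for $k\le\tau$ and $\mu'\le\mu$ in $\Theta$,
\begin{equation}\label{eq rho}
\rho_k(\mu')\le2(M+1)\rho_k(\mu),\qquad e^{-\Lambda^5}\le\rho_k(\mu)\le e^{\Lambda^5}.
\end{equation}

At $h^\circ$, player $i$ has made no choice since his last outcome. Under $\prob_0(\cdot\mid h^\circ)$ we can therefore write $X_i=X^-+\xi$, where $X^-\ge\zeta$ and $\xi$ is an independent standard normal variable. By \eqref{eq range}, $\zeta-y\ge D/2\ge M+1$. The density of $\lambda$ thus has a logarithmic derivative of at least $M+1$ on $T$. Conditional on $T$, the variable $y-X_i$ is then stochastically dominated by an exponential variable with rate $M+1$. Hence, for $|\mu|\le M$,
\[
\tfrac12\lambda(T)\le\int_Te^{\mu(x-y)}\lambda(dx)\le(M+1)\lambda(T).
\]
Outside $T$, the integrand of $\rho_k$ is increasing in $\mu$. This proves the first part of \eqref{eq rho}.

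By \eqref{eq moment}, $\rho_k\le e^{M|y|+\Lambda^2}$. Also by \eqref{eq moment}, $X^-\le(\Lambda^2+1)/M$ with probability at least $1/2$, so that $\lambda(T)\ge e^{-C\Lambda^4}$. This proves the second part.

\medskip\noindent\textbf{Step 2: How long the others wait.} Call a round $k<\tau$ \emph{regular} if $\lfloor\log_2\rho_{k+1}(s_j)\rfloor=\lfloor\log_2\rho_k(s_j)\rfloor$ for all $j\in\cK'$. By \eqref{eq rho}, at most $C\Lambda^5$ rounds $k<\tau$ are not regular.

Let $j\in\cK'$, and let $\theta$ be a stopping time for $j$'s information at the start of each round. We claim that
\begin{equation}\label{eq wait}
\E_\Q\Big[\sum_{\theta\le k<\tau,\ k\text{ regular}}\delta^k(\mu-s_j)^+\one_{\{j\text{ plays $S$ in round }k\}}\Big]\le C\Lambda^{11}\,\E_\Q[w(\mu);\,\theta<\infty].
\end{equation}
Fix an integer $v$, and let $k_0$ be the first round with $\theta\le k_0<\tau$ and $\lfloor\log_2\rho_{k_0}(s_j)\rfloor=v$. Let $\mathcal I$ be $j$'s information at the start of that round. His equilibrium continuation regret is at most that of the $\Lambda^3$-test. It is at least the part incurred while $i$ keeps playing $S$. By \eqref{eq density}, on $\{k_0<\infty\}$,
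\[
\E_\Q\Big[\sum_{k_0\le k<\tau}\delta^{k-k_0}\rho_{k+1}(\mu)(\mu-s_j)^+\one_{\{j\text{ plays $S$ in round }k\}}\,\Big|\,\mathcal I\Big]\le\E_\Q\big[\rho_{k_0}(\mu)r_j(\mu)\,\big|\,\mathcal I\big].
\]
On the left, keep the regular rounds with $\lfloor\log_2\rho_k(s_j)\rfloor=v$. In these rounds, \eqref{eq rho} gives $\rho_{k+1}(\mu)\ge c2^v$ for $\mu\ge s_j$.

On the right, $\rho_{k_0}(\mu)r_j(\mu)\le C2^v\Lambda^6w(\mu)$. For $\mu<s_j$, this follows from Lemma \ref{lem test} and the first part of \eqref{eq rho}. For $\mu\ge s_j$, it follows from $r_j(\mu)\le MH^2e^{-\Lambda^6/2}$ and the second part of \eqref{eq rho}.

Divide by $2^v$, take expectations, and sum over the at most $C\Lambda^5$ values of $v$. This gives \eqref{eq wait}.

\medskip\noindent\textbf{Step 3: The cost of watching.} Let $\nu$ be the first $k$ such that some $j\in\cK'$ has made more than $\lceil\Lambda^6\rceil$ experiments between $h$ and $h_k$. By \eqref{eq density}, \eqref{eq rho} and Lemma \ref{lem settle},
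\begin{equation}\label{eq nu}
\Q(\mu\le a,\ \nu<\tau)\le e^{2\Lambda^5}\cdot CHe^{-c\Lambda^6}\le1/H .
\end{equation}
We show that
\begin{equation}\label{eq cost}
\E_\Q\Big[\sum_{k<\tau\wedge\nu}\delta^k(\mu-s_i)^+\Big]\le C\Lambda^{11}H^{-\kappa/2}.
\end{equation}
There are three kinds of rounds $k<\tau\wedge\nu$.

\emph{(a) Rounds that are not regular, or in which some $j\in\cK'$ experiments.} There are at most $C\Lambda^6$ of them. They contribute at most $C\Lambda^6p(h,y)\le C\Lambda^6g(h,y)$. In all other rounds, every player in $\cK'$ plays $S$.

\emph{(b) Other rounds at the start of which $Z_j>0$ for some $j\in\cK'$.} Apply \eqref{eq wait} to each $j$, with $\theta$ the first round that starts with $Z_j>0$. At that time $w(\mu)\le CY$, so $\E_\Q[w(\mu);\theta<\infty]\le Cg(h,y)$. Since $s_j\le s_i$, these rounds contribute at most $C\Lambda^{11}g(h,y)$.

\emph{(c) The remaining rounds.} They start with $Z_j\le0$ for all $j\in\cK'$.

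In Case I, the last term of $Y$ is then at least $H\one_{\{\mu>0\}}$. Each round contributes at most $\delta^kMg(h,y)/H$, for a total of at most $Mg(h,y)$.

In Case II, condition under $\Q$ on the data of all the other players and on the round being of this kind. No new outcome is drawn in the round. The density of $\mu$ is therefore proportional to $f(\mu)e^{\mu X-N\mu^2/2}$, where $X=y+\sum_{j\ne i}X_j$ and $N\ge\eta\Lambda$ is the total number of experiments. By \eqref{eq range}, $X\le bN+nu\le(b+\eta)N\le0$. Comparing $\{\mu\ge\bar s\}$ with $[\bar s/4,\bar s/2]$, the conditional expectation of $(\mu-\bar s)^+$ is at most $Ce^{-3N\bar s^2/8}\le CH^{-\kappa}$ times that of $\mu^+$. Now apply \eqref{eq wait} with $\theta=0$ to a player whose safe payoff is $0$. Since $\E_\Q[w(\mu)]\le C+g(h,y)$, these rounds contribute at most $C\Lambda^{11}H^{-\kappa}$.

This proves \eqref{eq cost}.

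\medskip\noindent\textbf{Step 4: Conclusion.} Type $z$ can play $S$ until $h_{\tau\wedge\nu}$ and then run the $\Lambda^3$-test, whose regret is at most $C\Lambda^6w(\mu)$. By \eqref{eq shift}, \eqref{eq nu} and \eqref{eq cost},
\[
V(h,z)\le C\Lambda^{11}H^{\kappa/8-\kappa/2}+C\Lambda^6\Big(\Q_{h,z}(\tau<\infty)+H^{\kappa/8-1}+g(h,z)\Big).
\]
The last term covers the cost of the test on $\{\mu>a\}$. Since $V(h,z)\ge\beta/4$ by Lemma \ref{lem mono}, we get $\Q_{h,z}(\tau<\infty)\ge\Lambda^{-7}$ for $\delta$ close to one.
\end{proof}

\begin{lemma}\label{lem none}
There is no critical pair $(h,z)$ with $|z|\le\Lambda^2/2$ and $g(h,z)\le H^{-3\kappa/4}$.
\end{lemma}

\begin{proof}
Let $(h,z)$ be as in Lemma \ref{lem watch}. Under $\Q_{h,z}$, each of the supermartingales $g(\cdot,z)$ and $p(\cdot,z)$ exceeds $3\Lambda^7$ times its initial value with probability at most $\Lambda^{-7}/3$. Hence on some path, neither does so at the first $(z-D)$-active node $h'$. Let $z'\le z-D$ be tempted at $h'$. The pair $(h',z')$ is critical, and by Lemma \ref{lem mono},
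\[
g(h',z')\le6\Lambda^7g(h,z),\qquad\frac\beta{4MH}\le p(h',z')\le6\Lambda^7e^{-\beta(z-z')/2}p(h,z).
\]
Suppose that a pair as in the statement exists. Starting from it, repeat this step $J:=\lceil4\Lambda/(\beta D)\rceil$ times. The number $J$ does not depend on $\delta$.

After $r\le J$ steps, $g$ is at most $(6\Lambda^7)^rH^{-3\kappa/4}\le H^{-\kappa/2}$. The total decrease $d$ of the type satisfies $e^{\beta d/2}\le(6\Lambda^7)^r\,4MH/\beta$, so $d\le3\Lambda/\beta$. Thus Lemma \ref{lem watch} applies at every step. But after $J$ steps, $d\ge JD\ge4\Lambda/\beta$, a contradiction.
\end{proof}

\subsection{Proof of \eqref{eq goal}}

Let $C_1:=(M+1)(L+2\eta)+1$, and set
\[
\zeta_\ell:=-(C_1+4/\beta)\Lambda+(\ell-1)D/2 .
\]
Let $\bar\ell$ be the first $\ell$ with $\zeta_\ell>C_1\Lambda$. It does not depend on $\delta$. With high probability, $\mu\le-\beta$ implies the following four properties.
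\begin{enumerate}
\item $Z_i\le0$ at all times, and $G$ holds if $h^1$ exists.
\item The first $\lceil(L+2\eta)\Lambda\rceil$ outcomes of $i$ are at most $D/2$ in absolute value, and their partial sums are at most $C_1\Lambda$ in absolute value.
\item $g(h,X_i)\le H^{-\kappa}$ at all nodes from $h^1$ on.
\item Each existing $h^\ell$ with $\ell\le\bar\ell$ satisfies \eqref{eq moment}.
\end{enumerate}
The first two follow from the maximal inequality for $e^{\eta Z_i}$ and from Gaussian tail bounds. The third follows from \eqref{eq small}. For the fourth, \eqref{eq tilt} and Jensen's inequality give, for every $\mu$,
\[
\E_0\big[e^{M|X_i|}\mid h\big]=\frac{\E_\mu[e^{M|X_i|-\mu X_i}\mid h]}{\E_\mu[e^{-\mu X_i}\mid h]}\le\Big(\E_\mu\big[e^{2M|X_i|}\mid h\big]\Big)^2 .
\]
At $h=h^\ell$, the term in parentheses has $\prob_\mu$-mean at most $e^{C\Lambda}$, because $N_i(h^\ell)\le C\Lambda$. Markov's inequality concludes.

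Fix a play with these properties. We prove by induction on $\ell\le\bar\ell$ that if $h^{\ell+1}$ exists, its floor is at least $\zeta_\ell$. It is enough to show that no node of the play, from $h^\ell$ up to and including the node of $i$'s next experiment, is $\zeta_\ell$-active. Indeed, almost surely only types above $\zeta_\ell$ then make that experiment.

At all these nodes $X_i\ge-C_1\Lambda$. By property 3 and Lemma \ref{lem mono}, none of them is $\zeta_1$-active. This settles $\ell=1$.

Let $\ell\ge2$. The floor of $h^\ell$ is at least $\zeta_{\ell-1}$, so at $h^\ell$, almost surely, $X_i\ge\zeta_{\ell-1}-D/2=\zeta_\ell-D$. Suppose that one of the nodes is $\zeta_\ell$-active. Let $h$ be the first one, and let $z\in(\zeta_1,\zeta_\ell]$ be tempted at $h$. Then $z-D\le X_i\le bN_i(h^\ell)+u$. Hence $(h,z)$ is critical, with $h^\circ=h^\ell$ and $\zeta=\zeta_{\ell-1}$. By Lemma \ref{lem mono} if $z\le X_i$, and by \eqref{eq shift} otherwise,
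\[
g(h,z)\le2H^{\kappa/8}g(h,X_i)\le H^{-3\kappa/4}.
\]
This contradicts Lemma \ref{lem none} and completes the induction.

If $h^{\bar\ell+1}$ existed, we would have $X_i\ge\zeta_{\bar\ell}>C_1\Lambda$ at $h^{\bar\ell}$, contrary to property 2. This proves \eqref{eq goal} and Proposition \ref{prop upper}. \qed

\section{Proofs of Theorems \ref{th bounds}(ii) and \ref{th exact}}

\begin{proof}[Proof of Theorem \ref{th bounds}(ii)]
Fix a class and normalize its safe payoff to $0$. When this class is marginal, the adopters are almost surely the players with $s_j<0$. It suffices to treat, for each $\eta\in(0,1)$, the set $U$ of values $\mu\le-\eta$ such that $\mu\ge s_j+3\eta$ for all these players.

Let $N^+$ be the total number of experiments of the non-adopters, and let $k(\mu):=2/\mu^2-\ep$. We discard the values of $\mu$ with $k(\mu)\le0$, for which there is nothing to prove. Choose $\gamma>0$ so small that $2\gamma\in\Theta$ and
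\begin{equation}\label{eq gamma}
\big(k(\mu)+2n\gamma\big)(2\gamma-\mu)^2/2\le1-2\gamma\quad\text{for all }\mu\in U.
\end{equation}
Set $m:=\lceil\gamma\Lambda\rceil$.

\medskip\noindent\textbf{Step 1: Adopters stop signaling.} Let $j$ be an adopter. By Lemma \ref{lem test}, the regret of his test with $A^2=8\Lambda$ is at most $\bar r_j(\mu)$, where $\bar r_j:=C\Lambda w_j$ below $s_j$ and $\bar r_j:=1/H$ elsewhere. Call $j$ \emph{confident} if, given his information, $(\mu-s_j)^+-\bar r_j(\mu)$ has a positive expectation. A confident player almost surely plays $R$. This function changes sign once, from negative to positive. By \eqref{eq post}, confidence is therefore preserved when $X_j$ is raised at a given public history.

Let $G_j$ be the event that $j$'s first $m$ outcomes average at least $s_j+2\eta$. It holds with high probability on $\{\mu\in U\}$. The variable
\[
W:=(1+\bar r_j(\mu))\,\one_{\{\mu<s_j+\eta\}}\one_{G_j}
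\]
has mean at most $C\Lambda^2e^{-m\eta^2/2}$, which tends to zero. By the maximal inequality, with high probability $j$'s conditional expectation of $W$ never exceeds $\eta/4$. In that case, on $G_j$, once he has made $m$ experiments, his expectation of $(\mu-s_j)^+$ is at least $3\eta/4$ and his expectation of $\bar r_j$ is at most $\eta/4+1/H$.

Thus the following event $B_0$ holds with high probability on $\{\mu\in U\}$: every adopter is confident at all his moves after his $m$-th experiment.

\medskip\noindent\textbf{Step 2: Change of measure.} Fix $\mu\in U$ and $\mu'\in[\gamma,2\gamma]$. Let $B:=B_0\cap\{N^+\le k(\mu)\Lambda\}$. We may assume that the non-adopters draw their outcomes, in order, from one common sequence. Call \emph{early} the first $\lfloor k(\mu)\Lambda\rfloor$ terms of this sequence and the first $m$ outcomes of each adopter. Let $\prob'$ be the law under which early outcomes have mean $\mu$ and all other outcomes have mean $\mu'$.

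On $B$, adding $\mu'-\mu$ to all outcomes that are not early leaves the public play unchanged, almost surely. This follows by induction on moves. The only players who have seen such an outcome are adopters past their $m$-th experiment, and they remain confident. Hence $\prob_\mu(B)\le\prob'(N^+<\infty)$.

Under $\prob'$, the log-likelihood ratio of $\prob'$ to $\prob_{\mu'}$ is Gaussian. By \eqref{eq gamma}, its mean is at most $(1-2\gamma)\Lambda$ and its variance is at most $2\Lambda$. Therefore
\[
\prob_\mu(B)\le H^{1-\gamma}\,\prob_{\mu'}(N^+<\infty)+e^{-\gamma^2\Lambda/4}.
\]
Average over $\mu'\in[\gamma,2\gamma]$. By Lemma \ref{lem test}, applied to a player with safe payoff $0$, the average of $\prob_{\mu'}(N^+<\infty)$ is at most $C\Lambda^2/H$. Hence $\prob_\mu(B)\to0$, uniformly over $\mu\in U$ and over equilibria. With Step 1, this proves the result.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th exact}]
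When only one class lies above $\mu$, the claim follows from Theorem \ref{th bounds}. Suppose that two do. By Case II of Proposition \ref{prop upper}, with $\beta$ arbitrarily small, the upper class makes at most $\ep\Lambda/2$ experiments with high probability. The two parts of Theorem \ref{th bounds}, with $\ep/2$ in place of $\ep$, then give the claim for the lower class.
\end{proof}

\section{Proof of Theorem \ref{th regret}}

The upper bounds are in Lemma \ref{lem test}. Fix a class $\cC$ and normalize its safe payoff to $0$. Choose $\eta>0$ such that $[-\eta,\eta]\subset\Theta$ and $|s_j|\ge2\eta$ for all $j\notin\cC$. Let $m:=\lceil32\Lambda/\eta^2\rceil$.

Define the \emph{truncated play} as follows. Each $j\notin\cC$ follows his equilibrium strategy until he has made $m$ experiments. From then on he plays $R$ if $s_j<0$, and $S$ if $s_j>0$. The members of $\cC$ follow their equilibrium strategies. By Lemma \ref{lem settle}, the probability that $|\mu|\le\eta$ and the truncated play differs from the actual one is at most $H^{-2}$. The regrets incurred on $\{|\mu|\le\eta\}$ in the two plays thus differ by at most $M/H$. The choices in the truncated play depend on at most $(n-1)m$ outcomes from outside $\cC$.

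\medskip\noindent\textbf{Part (i).} Let $\alpha_i(\mu)$ be the expected discounted number of experiments of $i$ in the truncated play, given $\mu$. For $0<x\le\eta$, set
\[
v(x):=\sum_{i\in\cC}\big(\alpha_i(-x)+H-\alpha_i(x)\big).
\]
Stop the play at the end of an independent period $t^*$, equal to $t$ with probability $(1-\delta)\delta^{t-1}$. A player $i\in\cC$ experiments in period $t^*$ with probability $\alpha_i(\mu)/H$. The Kullback--Leibler divergence of the law of the stopped sequence of choices under $-x$ from its law under $x$ is at most $2x^2(nm+v(x))$.

The Bretagnolle--Huber inequality \cite{BrH} states that $P(B)+P'(B^c)\ge\frac12e^{-\mathrm{KL}(P\|P')}$ for any two laws $P,P'$ and any event $B$. It gives
\[
v(x)\ge\tfrac12H\,e^{-2x^2(nm+v(x))}.
\]
Fix $\eta'\le\eta$, independent of $\delta$, such that $2\eta'^2nm\le\Lambda/8$. For $H^{-1/4}\le x\le\eta'$, we obtain $x^2v(x)\,e^{2x^2v(x)}\ge H^{3/8}/2$, hence $x^2v(x)\ge\Lambda/8$. Therefore
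\[
\sum_{i\in\cC}\cR_i\ge c\int_{H^{-1/4}}^{\eta'}x\,v(x)\,dx-\frac{nM}H\ge c\Lambda^2 .
\]

\medskip\noindent\textbf{Part (ii).} Let $\cC=\{i\}$. An isolated player can proceed as follows. He first experiments $nm$ times. If his first $m$ outcomes average more than $\eta/2$, he plays $R$ forever. If they average less than $-\eta/2$, he plays $S$ forever. Otherwise he simulates the truncated play, assigning the remaining $(n-1)m$ outcomes to the other players, and makes the choices of player $i$.

The initial phase costs at most $Mnm$. With probability at most $2e^{-m\eta^2/8}\le2H^{-4}$, he commits to the wrong arm or starts the simulation although $|\mu|>\eta$. On $\{|\mu|\le\eta\}$, the simulation costs at most $\cR_i+M/H$. Hence $\cR_i^*\le\cR_i+C\Lambda$. By part (i), $\cR_i/\cR_i^*\to1$. \qed

\section{Proof of Proposition \ref{prop public}}

Normalize $s_i=0$. Choose $j$ with $s_j<0$, and set $\eta:=|s_j|/4$ and $m:=\lceil6\Lambda/\eta^2\rceil$. Let $i$ deviate as follows. He experiments in the first $m$ periods. Afterwards, he experiments if and only if the average of all outcomes observed so far is positive.

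By the maximal inequality, for all $x>0$ and $k\ge1$, the average of the first $N$ outcomes exceeds $\mu+x$ for some $N\ge k$ with probability at most $e^{-kx^2/2}$. The same bound holds for $\mu-x$. Thus, outside an event of probability at most $2H^{-3}$, the average stays within $\eta$ of $\mu$ after period $m$. We restrict attention to this case.

If $|\mu|>\eta$, player $i$ makes no error after period $m$.

If $|\mu|\le\eta$, the average stays above $s_j+2\eta$. The common posterior probability of $\{\mu<s_j\}$ is then at most $Ce^{-m\eta^2/2}$ times that of $[s_j+\eta,s_j+2\eta]$. For player $j$, one choice of $S$ therefore costs more than playing $R$ forever. By subgame perfection, $j$ experiments in every period after $m$. In period $t>m$, player $i$ has thus seen at least $t-1$ outcomes, so the probability of an error in that period is at most $e^{-(t-1)\mu^2/2}$.

Player $i$'s equilibrium regret is at most that of this deviation:
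\[
\cR_i\le Mm+2MH^{-2}+\sum_{t\ge1}\delta^{t}\int|\mu|\,e^{-t\mu^2/2}f(\mu)\,d\mu\le C\Lambda+C\sum_{t\ge1}\frac{\delta^t}t\le C\Lambda. \qquad\qed
\]

\end{document}
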